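\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{An Intrinsic Characterization of the Variation Spaces of Shallow ReLU$^k$ Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siegel and Xu described the variation space of shallow ReLU$^k$ networks on a bounded domain by an infimum over extensions to $\R^d$, and removed the infimum when $d=1$ by using Jordan's total variation. We carry their one-dimensional characterization to every dimension, with partitions of an interval replaced by pairs of hyperbolic polynomials. For $k=0$ the resulting variation equals the Radon BV semi-norm on every bounded convex domain. On the cube, for all $d$ and $k$, a function lies in the variation space exactly when its derivatives of order $k$ have finite variation. On the disc and the square it suffices to compare traces of matrices which differ in one row and one column.
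\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be bounded, open and convex. Write $\sigma_k(t)=\max(0,t)^k$, with $\sigma_0$ the Heaviside function, and consider the dictionary
\begin{equation}
 \PP_k=\{\sigma_k(\omega\cdot x+b):~\omega\in S^{d-1},~b\in[c_1,c_2]\}\subset L^2(\Omega),
\end{equation}
where $-c_1$ and $c_2$ exceed $\sup_\Omega|x|$. The variation norm $\|\cdot\|_{\PP_k}$ has the closed convex hull of $\pm\PP_k$ as its unit ball, and $\K(\PP_k)$ is the space on which it is finite. These spaces are the standard model classes for approximation by shallow networks \cite{barron}, and $\K(\PP_1)$ is the Barron space of \cite{emw}.

Siegel and Xu \cite[Theorem 2 and Corollary 1]{sx} identified $\K(\PP_k)$ in terms of the Radon BV semi-norm $|\cdot|_{(k+1)}$ of \cite{ongie,parhi}. If $\mathcal P_k$ denotes the polynomials of degree at most $k$, their result reads
\begin{equation}\label{sx-radon}
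 k!\inf_{p\in\mathcal P_k}\|f+p\|_{\PP_k}=\inf_{f_e|_\Omega=f}|f_e|_{(k+1)},\qquad
 \|f\|_{\PP_k}\eqsim\|f\|_{L^2(\Omega)}+\inf_{f_e|_\Omega=f}|f_e|_{(k+1)}.
\end{equation}
Here $f_e$ ranges over all extensions of $f$ to $\R^d$. For $\Omega=(-1,1)$ they gave a formula which involves $f$ alone \cite[Theorem 3]{sx}, namely
\begin{equation}\label{sx-1d}
 \|f\|_{\PP_k}\eqsim\sum_{j<k}|f^{(j)}(-1)|+\|f^{(k)}\|_{BV}.
\end{equation}
For $d\geq2$ there are structure theorems for the singular set \cite{ew}, and sharp embeddings relating these spaces and their $L^p$ analogues to the Sobolev and Besov scales \cite{msx,hetian,liwang}. These give necessary or sufficient conditions for membership. We are not aware of an analogue of \eqref{sx-1d} on any bounded domain with $d\geq 2$.

Our contribution is to give such an analogue in every dimension. For a convex set $K\subset\R^d$, let $\HH_n(K)$ consist of the real homogeneous polynomials $p(t,\omega)$ of degree $n$ on $\R\times\R^d$, monic in $t$, such that for each $\omega\in S^{d-1}$ all roots
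$$\lambda_1(p,\omega)\leq\dots\leq\lambda_n(p,\omega)$$
of $p(\cdot,\omega)$ are real and lie in the interval $\omega\cdot K$. These polynomials are hyperbolic in the sense of G\aa rding \cite{garding}. Each $p\in\HH_n(\Omega)$ determines a distribution $\tr_p$, compactly supported in $\Omega$, by
\begin{equation}\label{trace}
 \tr_p\,g(\omega\cdot x)=\sum_{j=1}^n g(\lambda_j(p,\omega)),\qquad g\in C^\infty(\R),~\omega\in S^{d-1}.
\end{equation}
For example, $p=\prod_j(t-\omega\cdot x_j)$ gives $\tr_pf=\sum_jf(x_j)$. We call $p,q\in\HH_n(\Omega)$ \emph{compatible} if, for each $\omega$, the $n$ open intervals with endpoints $\lambda_j(p,\omega)$ and $\lambda_j(q,\omega)$ are disjoint. For smooth $f$ we set
\begin{equation}\label{variation}
 V(f,\Omega)=\sup\{\tr_pf-\tr_qf:~n\geq1,~p,q\in\HH_n(\Omega)\text{ compatible}\},
\end{equation}
and we extend $V$ to distributions by mollification. When $d=1$ this is the supremum of $\sum_j|f(b_j)-f(a_j)|$ over disjoint intervals, which is Jordan's total variation.

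We prove that on every bounded convex domain
\begin{equation}\label{main-0}
 \inf_{f_e|_\Omega=f}|f_e|_{(1)}=\inf_{c\in\R}\|f+c\|_{\PP_0}=V(f,\Omega).
\end{equation}
On the cube $\Omega=(0,1)^d$, for all $d\geq1$ and $k\geq0$, we prove
\begin{equation}\label{main-k}
 \|f\|_{\PP_k}\eqsim\|f\|_{L^2(\Omega)}+\sum_{|\alpha|=k}V(\partial^\alpha f,\Omega).
\end{equation}
This removes the extensions from \eqref{sx-radon} and contains \eqref{sx-1d} as the case $d=1$. In particular, a function on the cube is a Barron function if and only if its first partial derivatives lie in $\K(\PP_0)$. The difficulty in \eqref{main-k} is that good extensions of the partial derivatives need not fit together into a gradient. We also obtain \eqref{main-k} on the disc, and an interior version on every convex domain. The constants in \eqref{main-k} may depend on $d$ and $k$.

In the plane the compatibility condition can be removed too. A square matrix $T=A_1+\iu A_2$, with $A_1,A_2$ Hermitian, defines $p_T=\det(t-\omega_1A_1-\omega_2A_2)$, and we write $\tr f(T)=\tr_{p_T}f$. This is the trace of the Weyl calculus \cite{anderson}: for a polynomial $f$, substitute $A_1,A_2$ into each monomial, average over the orderings, and take the trace. On the disc we show that
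\begin{equation}\label{main-matrix}
 \inf_{f_e|_\Omega=f}|f_e|_{(1)}=\sup_{S,T}\big(\tr f(S)-\tr f(T)\big),
\end{equation}
where $S,T$ are any two matrices of equal size, with numerical range in $\Omega$, which agree outside the first row and column. On the square the two sides agree up to a factor of $2$.

Several ideas come from elsewhere. Every variation norm has a Hahn--Banach description as a supremum over functionals bounded on the dictionary \cite{kurkova}, and this is our starting point. The content of \eqref{main-0} and \eqref{main-matrix} is that the algebraic functionals above already attain that supremum. The counting function which we use to compare two polynomials is Krein's spectral shift \cite{krein}, and the distributions $f\mapsto\tr f(T)$ are closely related to the tracial joint spectral measures of \cite{heinavaara}. Our approximation step is analogous to Carath\'eodory approximation by rational inner functions \cite{rudin}; see \cite{bcp} for transforms of positive measures on cones. Its proof combines jittered sampling \cite{beck} with a theorem of de Bruijn \cite{debruijn}. The passage to matrices adapts \cite{gkvw,pv}.

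Section \ref{basic} collects elementary facts about $V$. We prove \eqref{main-0} in Section \ref{convex} and \eqref{main-k} in Section \ref{cube}. Section \ref{plane} treats the plane, and we close with two open questions.

\section{Basic Properties of $V(f,\Omega)$}\label{basic}

We first check that \eqref{trace} makes sense. Since the roots are continuous in $\omega$, each $p\in\HH_n(\Omega)$ belongs to $\HH_n(K)$ for some compact convex $K\subset\Omega$.

\begin{lemma}
If $K$ is compact and convex and $p\in\HH_n(K)$, there is a unique distribution $\tr_p$ supported in $K$ which satisfies \eqref{trace}.
\end{lemma}
\begin{proof}
For $w\in\C^d$ let $E(w)=\sum e^{-\iu\lambda}$, summed over the roots $\lambda$ of $p(\cdot,w)$. The power sums of the roots are polynomials in $w$, so $E$ is entire. G\aa rding's theorem \cite{garding} states that $p(s+\iu t,\xi+\iu\eta)\neq0$ whenever $s,\xi,\eta$ are real and $t$ exceeds the largest root of $p(\cdot,\eta)$. Hence
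$$|E(\xi+\iu\eta)|\leq n\exp\big(\max_{x\in K}\eta\cdot x\big).$$
By the Paley--Wiener--Schwartz theorem, $E$ is the Fourier transform of a distribution supported in $K$. Taking Fourier transforms along lines shows that this property is equivalent to \eqref{trace}.
\end{proof}

Fix a standard even mollifier $\rho_\epsilon\geq0$. For a distribution $f$ on $\Omega$ we define
\begin{equation}\label{mollified}
 V(f,\Omega)=\sup\{V(f*\rho_\epsilon,\Omega'):~\Omega'\Subset\Omega\text{ open and convex},~0<\epsilon<\operatorname{dist}(\Omega',\partial\Omega)\}.
\end{equation}
This agrees with \eqref{variation} for smooth $f$, because the translations $p\mapsto p(t-\omega\cdot y,\omega)$ preserve compatibility and $f*\rho_\epsilon\to f$ locally with all derivatives.

For hyperbolic $p,q$, and for $\phi\in C_c^\infty(\Omega)$ of mean zero, put
$$\Theta_{p,q}(\omega,b)=\#\{j:\lambda_j(p,\omega)>b\}-\#\{j:\lambda_j(q,\omega)>b\},\qquad \Phi_\phi(\omega,b)=\int_{\omega\cdot x>b}\phi\,dx.$$
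Polynomials of equal degree are compatible exactly when $|\Theta_{p,q}|\leq1$. For equal degrees we also have
\begin{equation}\label{shift}
 (\tr_p-\tr_q)\,g(\omega\cdot x)=\int g'(b)\Theta_{p,q}(\omega,b)\,db,\qquad \int g(\omega\cdot x)\phi\,dx=\int g'(b)\Phi_\phi(\omega,b)\,db.
\end{equation}

\begin{lemma}\label{convergence}
Let $(p_n,q_n)$ be compatible pairs whose roots lie in $\omega\cdot K$ for a fixed compact convex $K\subset\Omega$. If $\Theta_{p_n,q_n}(\omega,\cdot)\to\Phi_\phi(\omega,\cdot)$ weak-$*$ in $L^\infty(\R)$ for each $\omega$, then $\tr_{p_n}f-\tr_{q_n}f\to\int f\phi$ for all $f\in C^\infty(\Omega)$.
\end{lemma}
\begin{proof}
By \eqref{shift}, the Fourier transforms of $\tr_{p_n}-\tr_{q_n}$ converge pointwise to $\hat\phi(\xi)$ and are bounded by $|\xi|\operatorname{diam}K$. Multiply $f$ by a cutoff equal to $1$ near $K\cup\operatorname{supp}\phi$, and use Fourier inversion and dominated convergence.
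\end{proof}

Next we record the standard dual formula. Let
$$\mathcal T(\Omega)=\Big\{\phi\in C_c^\infty(\Omega):~\int\phi=0,~|\Phi_\phi|\leq1\Big\},\qquad D(f,\Omega)=\sup_{\phi\in\mathcal T(\Omega)}\langle f,\phi\rangle.$$
Throughout the paper we use that $\|f\|_{\PP_k}$ is the infimum of $\|\mu\|$ over representations $f=\int\sigma_k(\omega\cdot x+b)\,d\mu$ by measures on $S^{d-1}\times[c_1,c_2]$, and that $\mathcal P_k\subset\K(\PP_k)$ \cite[Lemma 3 and Section 3]{sx}.

\begin{lemma}\label{duality}
For every distribution $f$ on $\Omega$ we have $D(f,\Omega)=\inf_c\|f+c\|_{\PP_0}$, where the norm is infinite outside $\K(\PP_0)$.
\end{lemma}
\begin{proof}
The inequality $\leq$ is immediate. If $D(f,\Omega)<\infty$, then $\Phi_\phi(\omega,-b)\mapsto\langle f,\phi\rangle$ is a functional of norm $D(f,\Omega)$ on a subspace of $C(S^{d-1}\times[c_1,c_2])$. Extend it to a measure $\mu$ of the same norm. Then $f-\int\sigma_0(\omega\cdot x+b)\,d\mu$ annihilates all test functions of mean zero, and so it is constant.
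\end{proof}

\section{Characterization of $\K(\PP_0)$ on Convex Domains}\label{convex}

This section is devoted to the following result, which gives \eqref{main-0} in view of \eqref{sx-radon}.

\begin{theorem}\label{thm-convex}
For every bounded open convex $\Omega\subset\R^d$ and every distribution $f$ on $\Omega$,
$$\inf_{c\in\R}\|f+c\|_{\PP_0}=V(f,\Omega).$$
\end{theorem}

We must approximate each $\phi\in\mathcal T(\Omega)$ by compatible pairs. We begin with two finite point sets, which need not be compatible. It is essential that the error be of smaller order than $n^{-1/2}$.

\begin{lemma}\label{sampling}
Let $\phi\in C_c^\infty(\Omega)$ have mean zero. There is a compact convex $K\subset\Omega$ containing $\operatorname{supp}\phi$ and, for a sequence of integers $n\to\infty$, there are points $x_1,y_1,\dots,x_n,y_n\in K$ such that $P_n=\prod_j(t-\omega\cdot x_j)$ and $Q_n=\prod_j(t-\omega\cdot y_j)$ satisfy
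$$\sup_{\omega,b}\Big|\int_b^\infty(\Theta_{P_n,Q_n}-\Phi_\phi)(\omega,s)\,ds\Big|=o(n^{-1/2}).$$
\end{lemma}
\begin{proof}
We may assume $\phi\neq0$. Write $\phi=-\operatorname{div}u$ with $u\in C_c^\infty(\Omega,\R^d)$. Take the $n\eqsim\ell^{-d}$ cubes of a grid of side $\ell$ which meet $\operatorname{supp}u$. Choose $y_j$ independently and uniformly in the $j$-th cube, and set $x_j=y_j+\ell^du(y_j)$. For small $\ell$ these points lie in a fixed compact convex subset of $\Omega$. With $h(x)=\sigma_1(\omega\cdot x-b)$, the quantity to be estimated is
$$\sum_jZ_j-\int h\phi,\qquad Z_j=h(x_j)-h(y_j).$$
Outside the slab $|\omega\cdot y-b|\leq\ell^d\|u\|_\infty$ we have $h(y+\ell^du(y))-h(y)=\ell^d\nabla h(y)\cdot u(y)$. Therefore
$$\sum_j\mathbb EZ_j=\int\nabla h\cdot u+O(\ell^d)=\int h\phi+O(\ell^d).$$
The range of $Z_j$ has length $O(\ell^d)$ for the $O(\ell^{1-d})$ cubes meeting the slab, and $O(\ell^{d+1})$ for the others. The squares of these lengths sum to $O(\ell^{d+1})$.

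The quantity above is $O(n)$-Lipschitz in $(\omega,b)$, and only a bounded range of $b$ matters. Hoeffding's inequality and a union bound over an $\ell^{2d}$-net therefore give a choice of points for which the supremum is $O(\ell^{(d+1)/2}\sqrt{\log(1/\ell)})=o(n^{-1/2})$.
\end{proof}

To make the pair compatible we apply the backward heat operator $H_\tau=\exp(-\frac\tau2\partial_t^2)$. We need two classical facts about a real polynomial $P$ of degree $n$.
\begin{itemize}
\item If the roots of $P$ lie in $|\operatorname{Im}t|\leq\Delta$, then $H_{\Delta^2}P$ has only real roots. Indeed, de Bruijn \cite{debruijn} proved that the roots of $P(t+\iu h)+P(t-\iu h)$ satisfy $(\operatorname{Im}t)^2\leq\max(0,\Delta^2-h^2)$. Apply this $L$ times with $h=\Delta/\sqrt L$ and let $L\to\infty$.
\item If the roots of $P$ lie in $[a,b]$, those of $H_\tau P$ lie in $[a-2\sqrt{n\tau},b+2\sqrt{n\tau}]$. This is Walsh's bound for the additive convolution of $P$ with the Hermite polynomial $H_\tau t^n$, whose roots are real and at most $2\sqrt{n\tau}$ in modulus; see \cite{mss}.
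\end{itemize}
The case $m=1$ of the next result will be used in Section \ref{plane}.

\begin{proposition}\label{heat}
Let $K$ be compact and convex with nonempty interior, let $m\in\{0,1\}$ and let $\epsilon>0$. Suppose that $\Phi(\omega,\cdot)$ equals $m$ to the left of $\omega\cdot K$, equals $0$ to its right, and takes values in $[m-1+\epsilon,1-\epsilon]$ almost everywhere on $\omega\cdot K$. Suppose that $P_n\in\HH_{n+m}(K)$ and $Q_n\in\HH_n(K)$ satisfy, along a sequence $n\to\infty$,
\begin{equation}\label{error}
 \eta_n:=\sup_{\omega,b}\Big|\int_b^\infty(\Theta_{P_n,Q_n}-\Phi)(\omega,s)\,ds\Big|=o(n^{-1/2}).
\end{equation}
Then for large $n$ there are $p_n\in\HH_{n+m}(K_n)$ and $q_n\in\HH_n(K_n)$, where $K_n$ is an $o(1)$-neighborhood of $K$, such that
$$m-1\leq\Theta_{p_n,q_n}\leq1\quad\text{and}\quad\Theta_{p_n,q_n}(\omega,\cdot)\to\Phi(\omega,\cdot)\text{ weak-$*$ for each }\omega.$$
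\end{proposition}
\begin{proof}
Choose $\Delta=\Delta_n>0$ with $\eta_n/\Delta\to0$ and $n\Delta^2\to0$, and set
$$p_n=H_{\Delta^2|\omega|^2}P_n,\qquad q_n=H_{\Delta^2|\omega|^2}Q_n.$$
These are homogeneous polynomials in $(t,\omega)$, monic in $t$. By Walsh's bound their roots lie within $o(1)$ of $\omega\cdot K$. Now fix $\omega\in S^{d-1}$ and put $I=\omega\cdot K$. Note that $|I|$ is bounded below uniformly in $\omega$.

For $\operatorname{Im}z>0$ let $\Pi_z(b)=\pi^{-1}\operatorname{Im}z/|z-b|^2$. Since $\arg(z-\lambda)=\pi\int_{-\infty}^\lambda\Pi_z$, the function
$$a_{P,Q}(z)=\int\Pi_z(b)\Theta_{P,Q}(\omega,b)\,db$$
is a continuous branch of $\pi^{-1}\arg(P/Q)$ for monic real-rooted $P,Q$. If $\operatorname{Im}z\geq\Delta$, then $|\Pi_z'|\leq\Pi_z/\Delta$, and hence $\sup_I\Pi_z\leq(|I|^{-1}+\Delta^{-1})\int_I\Pi_z$. The difference $\Theta_{P_n,Q_n}-\Phi$ vanishes outside $I$, so integration by parts on $I$ gives
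$$\Big|\int\Pi_z\,(\Theta_{P_n,Q_n}-\Phi)\Big|\leq\eta_n\Big(\frac1{|I|}+\frac2\Delta\Big)\int_I\Pi_z<\epsilon\int_I\Pi_z$$
for large $n$, uniformly in $\omega$. By the bounds on $\Phi$, it follows that $m-1<a_{P_n,Q_n}(z)<1$ whenever $\operatorname{Im}z\geq\Delta$.

Let $J=[0,\infty)$ if $m=0$, and $J=\R$ if $m=1$. We have shown that for $s\in J$ the roots of $P_n+sQ_n$ lie in $|\operatorname{Im}t|<\Delta$. By de Bruijn's theorem, $p_n+sq_n$ has only real roots. Consequently $a_{p_n,q_n}$ omits the values $m-1$ and $1$ on the whole upper half-plane. It tends to $m/2$ along the imaginary axis, so it lies between these two values. Passing to boundary values gives $m-1\leq\Theta_{p_n,q_n}\leq1$.

It remains to prove convergence. Let $s_l(\tau)$ be the $l$-th power sum of the roots of $F=H_\tau P_n$. With $G=F'/F=\sum_ls_lt^{-l-1}$ we have $\partial_\tau\log F=-(G'+G^2)/2$. Comparing coefficients, we find that $s_0,s_1$ are constant and
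$$\dot s_l=\frac l2\Big(\sum_{j=0}^{l-2}s_js_{l-2-j}-(l-1)s_{l-2}\Big),\qquad l\geq2.$$
The same holds for $Q_n$. For $0\leq\tau\leq\Delta^2$ all roots remain bounded, so $s_j=O_j(n)$. The differences $\delta_l$ of the two power sums thus satisfy
$$|\dot\delta_l|\leq C_l\,n\max_{j\leq l-2}|\delta_j|.$$
We have $\delta_0=m$ and $\delta_l=l\int b^{l-1}(\Theta(b)-m1_{b<0})\,db$ for $l\geq1$, where $\Theta$ is the counting function at time $\tau$. By \eqref{error}, $\delta_l(0)$ converges to the corresponding moment of $\Phi$. Induction on $l$ gives $\delta_l(\tau)=\delta_l(0)+O_l(n\Delta^2)$, so $\delta_l(\Delta^2)$ has the same limit. Finally, the functions $\Theta_{p_n,q_n}-\Phi$ are uniformly bounded and supported in a fixed interval, so convergence of moments implies weak-$*$ convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-convex}]
By Lemma \ref{duality} we must show that $V=D$. Mollification maps $\mathcal T(\Omega')$ into $\mathcal T(\Omega)$, so $D$ also satisfies \eqref{mollified}, and we may assume that $f$ is smooth.

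Let $p,q$ be compatible and put $\phi_\epsilon=(\tr_p-\tr_q)*\rho_\epsilon$. The mollified indicator of a half-space has the form $g(\omega\cdot x)$, with $g$ increasing from $0$ to $1$. Thus \eqref{shift} gives $\phi_\epsilon\in\mathcal T(\Omega)$ for small $\epsilon$. Letting $\epsilon\to0$ shows that $V\leq D$.

Conversely, let $\phi\in\mathcal T(\Omega)$ and $0<\epsilon<1$. Apply Lemma \ref{sampling} to $(1-\epsilon)\phi$, then Proposition \ref{heat} with $m=0$, and then Lemma \ref{convergence}. This yields $V(f,\Omega)\geq(1-\epsilon)\int f\phi$, and so $V\geq D$.
\end{proof}

\section{Characterization of $\K(\PP_k)$ on the Cube}\label{cube}

We now pass to higher powers of the ReLU.

\begin{theorem}\label{thm-cube}
Let $\Omega=(0,1)^d$ and $k\geq0$. A function $f\in L^2(\Omega)$ belongs to $\K(\PP_k)$ if and only if $V(\partial^\alpha f,\Omega)<\infty$ for all $|\alpha|=k$. Moreover,
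$$\|f\|_{\PP_k}\eqsim\|f\|_{L^2(\Omega)}+\sum_{|\alpha|=k}V(\partial^\alpha f,\Omega),$$
with constants depending only on $d,k,c_1,c_2$.
\end{theorem}

We will combine the representations of the partial derivatives two variables at a time. Each step leaves an error which is holomorphic in those two variables. To control it, we need a Cauchy formula built from compositions with affine maps, since these send neurons to neurons.

Fix an integer $r\geq1$ and set $N=r+2$, $M=2N+4$. We call a kernel $\kappa(y,u)$, $u\in\R$, \emph{admissible} if there is a complex measure $\nu$ on the real affine functions $a$ of $y$, with finite absolute moments up to order $r$, whose image under $a\mapsto a(y)$ is $\kappa(y,u)\,du$ for each $y$. The following criterion is a finite-order version of the range theorem for the Radon transform \cite{helgason}.

\begin{lemma}\label{range}
Let $m\in\{1,2\}$ and $\kappa\in C^{M-1}([0,1]^m\times\R)$, with all derivatives of order at most $M-1$ bounded by $C(1+|u|)^{-M}$. If $\pi_j(y)=\int u^j\kappa(y,u)\,du$ is a polynomial of degree at most $j$ for each $0\leq j\leq N$, then $\kappa$ is admissible.
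\end{lemma}
\begin{proof}
Let $\hat\kappa(y,\tau)=\int\kappa(y,u)e^{-\iu\tau u}du$. By hypothesis,
$$P(\eta,\tau)=\sum_{j\leq N}\frac{(-\iu\tau)^j}{j!}\pi_j(\eta/\tau)$$
is a polynomial. Take $\chi\in C_c^\infty(\R^{m+1})$ equal to $1$ near $0$. The function $h(y,\tau)=\hat\kappa(y,\tau)-(\chi P)(\tau y,\tau)$ has $2N+1$ continuous derivatives, all $O((1+|\tau|)^{-2})$, and $\partial_\tau^jh(y,0)=0$ for $j\leq N$. Extend $h$ in $y$ by higher-order reflection and a cutoff, preserving these properties, and put
$$G(\eta,\tau)=(\chi P)(\eta,\tau)+h(\eta/\tau,\tau).$$
The second term, taken to be zero at $\tau=0$, is supported in a cone $|\eta|\leq C|\tau|$. Its derivatives of order $l\leq N$ are $O(|\tau|^{N+1-l})$ for $|\tau|\leq1$ and $O(\tau^{-2})$ for $|\tau|\geq1$. Hence $G\in H^N(\R^{m+1})$. Since $m+1<4$, the Cauchy--Schwarz inequality shows that $G=\hat\nu$ for an integrable $\nu$ with $N-2=r$ finite moments. The identity $\hat\nu(\tau y,\tau)=\hat\kappa(y,\tau)$ is the required statement about image measures.
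\end{proof}

\begin{lemma}\label{cauchy}
Let $S=(0,1)^2\subset\C$. For each edge $e$ of $S$ there is a complex measure $\nu_e$ on the real-affine maps $L:\C\to\C$, with $\int(1+\|L\|)^rd|\nu_e|<\infty$, such that the operators
$$E_eh(z)=\int h(Lz)\,d\nu_e(L),\qquad z\in S,$$
have the following properties for continuous $h=O(1+|z|^r)$ on $\C$. The function $E_eh$ depends only on $h|_e$, and $\sum_eE_eh=h$ on $S$ if $h$ is holomorphic in $S$.
\end{lemma}
\begin{proof}
We construct a rational function $\Gamma(z,\cdot)$ whose only pole in $\bar S$ is a simple pole at $z$ with residue $1$, such that $\Gamma1_e$ is an admissible kernel on the line $\ell_e\supset e$, parametrized by arc length. The lemma then follows from Cauchy's theorem, with
$$E_eh(z)=\frac1{2\pi\iu}\int_e\Gamma(z,\zeta)h(\zeta)\,d\zeta.$$
All lines are oriented consistently with $\partial S$. We treat the edges, then the vertices, and then the remainder.

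\emph{Edges.} Let $z_e$ be the reflection of $z$ in $\ell_e$, and put
$$R_e=\sum_{j=0}^{M-1}\frac{(z-z_e)^j}{(\zeta-z_e)^{j+1}},\qquad \Gamma_e=\frac1{\zeta-z}-R_e=\frac1{\zeta-z}\Big(\frac{z-z_e}{\zeta-z_e}\Big)^M.$$
If $\ell_e=\R$ and $z=x_1+\iu x_2$, the substitution $\zeta=x_1+sx_2$ turns $\Gamma_e\,d\zeta$ into $(2\iu)^M(s-\iu)^{-1}(s+\iu)^{-M}ds$. So $\Gamma_e$ is admissible on $\ell_e$. By residues, $\int_{\ell_e}\Gamma_e\zeta^jd\zeta=2\pi\iu z^j$ for $j\leq N$.

\emph{Vertices.} Let $v$ be a vertex with edges $e,e'$, and let $Q_v\supset S$ be the closed quadrant at $v$. Take $v=0$ and $e\subset[0,\infty)$ for notation. For $z\in Q_v\setminus\{0\}$ we set
$$\Gamma_v=\frac1{\zeta-z}-R_e-R_{e'}+R_v.$$
Here $R_v$ is a polynomial in $w=z/(\zeta+z)$ whose coefficients are smooth in $z$ and homogeneous of degree $-1$. Its only pole is at $\zeta=-z$. Hermite interpolation at $w=0$ and $w=1$ allows us to choose it so that
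\begin{equation}\label{flat}
 \Gamma_v=O(\zeta^{-M-1})\text{ as }\zeta\to\infty,\qquad\Gamma_v=O(\zeta^M)\text{ as }\zeta\to0.
\end{equation}
Define $\kappa_{v,e}=\Gamma_v1_{Q_v}-\Gamma_e$ on $\ell_e$, and define $\kappa_{v,e'}$ likewise. The kernel $\kappa_{v,e}$ equals $R_v-R_{e'}$ for $\zeta>0$ and $-\Gamma_e$ for $\zeta<0$. Each expression is smooth on its closed half-line for $z\in Q_v\setminus\{0\}$. By \eqref{flat}, the kernel has the regularity and decay required in Lemma \ref{range} when $z$ lies on the segment $[1,\iu]$. The same holds for $\kappa_{v,e'}$.

Next we add to $R_v$ a term $\partial_\zeta^{N+1}T$. Here $T$ is a polynomial in $w$ which is $O(w^M)$ at $w=0$ and whose $\zeta$-derivatives of orders $N+1,\dots,N+M$ vanish at $\zeta=0$. This preserves \eqref{flat} and changes the $j$-th moment of $\kappa_{v,e}$ by $\pm j!\,T^{(N-j)}(0)$. The derivatives of orders $0,\dots,N$ are at our disposal, so we can make the moments of orders $0,\dots,N$ vanish. We do this smoothly for $|z|=1$ and extend by homogeneity. The residue theorem in $Q_v$ then gives
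$$\int_{\ell_{e'}}\kappa_{v,e'}\,\zeta^j\,d\zeta=-2\pi\iu z^j,\qquad j\leq N.$$
Lemma \ref{range} with $m=1$ shows that both kernels are admissible for $z\in[1,\iu]$. Affine functions on this segment are restrictions of linear functions on the plane, and the kernels are homogeneous of degree $-1$ in $(z,\zeta)$. They are therefore admissible for all $z\in Q_v\setminus\{0\}$.

For $|z|<|\zeta|/2$, \eqref{flat} gives an expansion $\Gamma_v=\sum_{j\geq M}c_j(z)\zeta^{-j-1}$, where $c_j$ is smooth away from $0$ and homogeneous of degree $j$. Hence, as long as $\zeta\in Q_v$ stays away from $v$, the functions $R_v$, $\kappa_{v,e}$, $\kappa_{v,e'}$ and their $\zeta$-derivatives are $C^{M-1}$ in $z\in\bar S$, including at $z=v$. The two kernels retain the decay required in Lemma \ref{range}.

\emph{The remainder.} Set
$$\Gamma=\frac1{\zeta-z}-\sum_eR_e+\sum_vR_v+W,$$
where $W$ is a polynomial in $\zeta$ with coefficients in $C^{M-1}(\bar S)$. For $z\in S$ this has the required poles. The function $\Gamma-\Gamma_v-W$ involves only the edges not containing $v$ and the vertices other than $v$. Its Taylor coefficients at $\zeta=v$ are thus in $C^{M-1}(\bar S)$, and Hermite interpolation gives a $W$ for which
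\begin{equation}\label{match}
 \Gamma-\Gamma_v=O((\zeta-v)^M)\quad\text{at each vertex }v.
\end{equation}
For an edge $e$ with endpoints $v,v'$, define $\kappa_e$ on $\ell_e$ by
\begin{equation}\label{split}
 \Gamma1_e=\Gamma_e+\kappa_{v,e}+\kappa_{v',e}+\kappa_e.
\end{equation}
For instance, if $e=[0,1]$ and $e^*$ is the opposite edge, then
$$\kappa_e=\begin{cases}-\kappa_{1,e},&\zeta<0,\\ -R_{e^*}+R_{\iu}+R_{1+\iu}+W,&0<\zeta<1,\\ -\kappa_{0,e},&\zeta>1.\end{cases}$$
Each expression is $C^{M-1}$ for $z\in\bar S$, and adjacent expressions differ by $\Gamma-\Gamma_0$ or $\Gamma-\Gamma_1$. By \eqref{match}, $\kappa_e$ has the regularity and decay required in Lemma \ref{range} with $m=2$.

Finally, add to $W$ a term $\partial_\zeta^{N+1}T$, where $T$ is now a polynomial in $\zeta$ whose derivatives of orders $N+1,\dots,N+M$ vanish at the four vertices. This preserves \eqref{match}. For a polynomial $\pi$ of degree at most $N$, it changes $\int_{\ell_e}\kappa_e\pi\,d\zeta$ by the increment along $e$ of
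$$\sum_{l=0}^N(-1)^lT^{(N-l)}\pi^{(l)}.$$
Choosing the derivatives of $T$ of orders at most $N$ at successive vertices, we make the moments of orders $0,\dots,N$ vanish on three edges. The coefficients of $T$ lie in $C^{M-1}(\bar S)$. By \eqref{split} and the residue theorem, $\sum_e\int_{\ell_e}\kappa_e\zeta^jd\zeta$ is a polynomial in $z$ of degree at most $j$ for $j\leq N$. So the moment condition holds on the fourth edge as well. Every term on the right of \eqref{split} is now admissible.
\end{proof}

\begin{proposition}\label{gradient}
Let $\Omega=(0,1)^d$ and $k\geq1$. Then for $f\in L^2(\Omega)$,
$$\|f\|_{\PP_k}\eqsim B:=\|f\|_{L^2(\Omega)}+\sum_{i=1}^d\|\partial_if\|_{\PP_{k-1}}.$$
\end{proposition}
\begin{proof}
Differentiating an integral representation gives $B\lesssim\|f\|_{\PP_k}$. We prove the converse by induction on $d$. We allow complex measures and take real parts at the end. For $\xi\in\R^{d+1}$ write $\xi(x)=\xi_0+\sum_i\xi_ix_i$. On $\Omega$ the function $\sigma_k(\xi(x))$ is a multiple of a dictionary element or a polynomial, and in either case its norm is $O(|\xi|^k)$.

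Suppose $B<\infty$. Then $f$ is Lipschitz on $\bar\Omega$ and $\|f\|_\infty\lesssim B$. By Fubini's theorem, the representations of the partial derivatives restrict to almost every slice parallel to a given face. By induction these slices have norm $O(B)$, and by uniform convergence so does the restriction to the face. For $d=1$ the faces are points and this is trivial. Thus on each face $f$ agrees with a function on $\R^d$ of the form
\begin{equation}\label{face}
 \int\sigma_k(\xi(x))\,d\beta(\xi),\qquad\int|\xi|^kd|\beta|\lesssim B.
\end{equation}

For $1\leq j\leq d$ put $w_j(\xi)=|\xi|^k(\xi_1^2+\dots+\xi_j^2)^{-1/2}$, with $w_j=\infty$ when $\xi_1=\dots=\xi_j=0$. Note that $w_j\geq|\xi|^{k-1}$. We claim that for all $1\leq i\leq j\leq d$ there is a representation
\begin{equation}\label{claim}
 \partial_if=\int\sigma_{k-1}(\xi(x))\,d\mu(\xi)\quad\text{on }\Omega,\qquad\int w_j\,d|\mu|\lesssim B.
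\end{equation}
For $j=d$ this is the hypothesis. Assume it for $l=j+1$, fix $i\leq j$, and put $z=x_i+\iu x_l$. Then
$$(\partial_i+\iu\partial_l)f=\int\sigma_{k-1}(\xi(x))\,d\mu,\qquad\int w_l\,d|\mu|\lesssim B.$$
Let $\rho=|\xi_i+\iu\xi_l|$, and let $x^0$ be $x$ with $x_i,x_l$ replaced by zero. Define
$$g_\xi(x)=\frac{\sigma_k(\xi(x))-\sigma_k(\xi(x^0))}{k(\xi_i+\iu\xi_l)}\quad\text{if }\rho>0,\qquad g_\xi(x)=x_i\,\sigma_{k-1}(\xi(x))\quad\text{if }\rho=0.$$
We have $(\partial_i+\iu\partial_l)g_\xi=\sigma_{k-1}(\xi(x))$, and $g_\xi$ and its first derivatives in $x_i,x_l$ are $O(|\xi|^{k-1}(1+|x|)^k)$. So $g=\int g_\xi\,d\mu$ is well defined and locally Lipschitz in $z$. For almost every value of the other variables, $f-g$ is holomorphic in $z\in S$.

Apply Lemma \ref{cauchy} with $r=k+1$ in the variable $z$, after extending $f$ to a bounded continuous function. Since $E_e$ sees only the edge $e$, we obtain
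\begin{equation}\label{identity}
 f=g-\sum_eE_eg+\sum_eE_ef_e\quad\text{almost everywhere on }\Omega,
\end{equation}
where $f_e$ is the function \eqref{face} for the face corresponding to $e$.

We differentiate \eqref{identity} in $x_i$. Let $L$ be an affine map acting on $z$ alone, possibly the identity, and let $\Lambda=C(1+\|L\|)$ with $C\geq1$ sufficiently large. The coefficients of $\xi'=\xi\circ L$ satisfy $|\xi'|\leq\Lambda|\xi|$ and $|\xi_i'|\leq\Lambda\rho$, and $\xi'_s=\xi_s$ for $s\notin\{0,i,l\}$. Put $\gamma^2=\sum_{1\leq s\leq j,\,s\neq i}\xi_s^2$. If $\rho>0$, then
$$\partial_i(g_\xi\circ L)=\frac{\xi_i'}{\xi_i+\iu\xi_l}\,\sigma_{k-1}(\xi'(x)).$$
Terms with $\xi'_i=0$ are discarded. For the others, the monotonicity of $t\mapsto t/\sqrt{t^2+\gamma^2}$ bounds the weighted cost by
$$\frac{|\xi_i'|}\rho w_j(\xi')=\frac{|\xi'|^k}{\rho}\frac{|\xi_i'|}{\sqrt{|\xi_i'|^2+\gamma^2}}\leq\frac{\Lambda^k|\xi|^k}\rho\frac{\Lambda\rho}{\sqrt{\rho^2+\gamma^2}}=\Lambda^{k+1}w_l(\xi).$$
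If $\rho=0$, then $\partial_i(g_\xi\circ L)$ is $\sigma_{k-1}(\xi(x))$ times a constant of modulus at most $\Lambda$, and $w_j(\xi)=w_l(\xi)$. Lastly, a neuron of $f_e$ contributes $k\xi_i'\sigma_{k-1}(\xi'(x))$, at a cost $k|\xi_i'|w_j(\xi')\leq k\Lambda^k|\xi|^k$. These bounds are integrable against $|\mu|$ or $|\beta|$, and against $|\nu_e|$, with total $O(B)$. Fubini's theorem justifies the differentiation in the sense of distributions, and pushing the measures forward under $(\xi,L)\mapsto\xi'$ proves \eqref{claim} for $j$.

Now use \eqref{claim} with $i=j=1$. The function $F=\int(k\xi_1)^{-1}\sigma_k(\xi(x))\,d\mu$ has the form \eqref{face} and satisfies $\partial_1F=\partial_1f$. The difference $f-F$ is independent of $x_1$, so it equals its restriction to the face $x_1=0$, which also has the form \eqref{face}. Hence $\|f\|_{\PP_k}\lesssim B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cube}]
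Iterating Proposition \ref{gradient} and using the interpolation inequality for intermediate derivatives, we get
$$\|f\|_{\PP_k}\eqsim\sum_{|\alpha|<k}\|\partial^\alpha f\|_{L^2}+\sum_{|\alpha|=k}\|\partial^\alpha f\|_{\PP_0}\eqsim\|f\|_{L^2}+\sum_{|\alpha|=k}\|\partial^\alpha f\|_{\PP_0}.$$
By Theorem \ref{thm-convex}, $V(\partial^\alpha f,\Omega)\leq\|\partial^\alpha f\|_{\PP_0}$. Conversely, the same theorem gives $\partial^\alpha f=c+g$ with $\|g\|_\infty\leq\|g\|_{\PP_0}\lesssim V(\partial^\alpha f,\Omega)$. Pairing with a fixed test function of integral one shows that $|c|\lesssim\|f\|_{L^2}+\|g\|_\infty$.
\end{proof}

Away from the boundary the shape of the domain plays no role.

\begin{proposition}\label{interior}
Let $\Omega'\Subset\Omega$ be bounded open convex sets and $k\geq0$. With constants depending also on the two domains,
$$\|f|_{\Omega'}\|_{\PP_k}\lesssim\|f\|_{L^2(\Omega)}+\sum_{|\alpha|=k}V(\partial^\alpha f,\Omega)\lesssim\|f\|_{\PP_k}.$$
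\end{proposition}
\begin{proof}
The second inequality follows by differentiation and Theorem \ref{thm-convex}. For the first, let $k\geq1$ and suppose that $\partial_if=\int\sigma_{k-1}(\omega\cdot x+b)\,d\mu_i$ on $\Omega$. Put $g=k^{-1}\sum_i\int\omega_i\sigma_k(\omega\cdot x+b)\,d\mu_i$. Then $f-g$ is harmonic in $\Omega$. Interior estimates and the embedding $H^{(d+2k+1)/2}\subset\K(\PP_k)$ of \cite{msx}, applied after a cutoff, give $\|f|_{\Omega'}\|_{\PP_k}\lesssim\|f\|_{L^2(\Omega)}+\sum_i\|\mu_i\|$. Iterate this on nested domains and conclude as in the proof of Theorem \ref{thm-cube}.
\end{proof}

\section{Characterization of $\K(\PP_k)$ in Two Dimensions}\label{plane}

Identify $\R^2$ with $\C$. For an $n\times n$ matrix $T$, we have $p_T\in\HH_n(\Omega)$ exactly when the numerical range $\{v^*Tv:|v|=1\}$ lies in $\Omega$. Let $T'$ be obtained by deleting the first row and column, with $p_{T'}=1$ if $n=1$. For smooth $f$ define
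$$V_{\rm mat}(f,\Omega)=\sup\{\tr f(S)-\tr f(T):~S'=T',~S\text{ and }T\text{ have numerical range in }\Omega\},$$
and extend the definition to distributions as in \eqref{mollified}.

\begin{theorem}\label{thm-plane}
If $\Omega$ is the unit disc, then $V_{\rm mat}=V$. If $\Omega$ is a convex polygon with $N$ vertices, then $\frac2NV\leq V_{\rm mat}\leq V$. On the unit disc and on the unit square, for every $k\geq0$,
$$\|f\|_{\PP_k}\eqsim\|f\|_{L^2(\Omega)}+\sum_{|\alpha|=k}V_{\rm mat}(\partial^\alpha f,\Omega).$$
\end{theorem}

We need a determinantal representation with a prescribed minor. This is essentially known \cite{pv,gkvw}. We include a proof by the factorization method of \cite{gkvw}, since our curves may be singular.

\begin{lemma}\label{determinant}
Let $d=2$, $p\in\HH_n(\Omega)$, $q\in\HH_{n-1}(\Omega)$ and $0\leq\Theta_{p,q}\leq1$. Then $q/p=p_{T'}/p_T$ for a matrix $T$ with numerical range in $\Omega$.
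\end{lemma}
\begin{proof}
After cancelling common factors we may assume that $p,q$ are coprime. Put $\omega=(1,s)$ and expand $q/p=\sum_jm_j(s)t^{-j-1}$, where the $m_j$ are real polynomials. The roots interlace, so for real $s$ the $m_j(s)$ are the moments of a probability measure on the roots of $p$. For all but finitely many $s$ it has $n$ atoms. Hence $H=(m_{i+j})_{i,j=0}^{n-1}$ is positive semidefinite on $\R$ and $\det H\not\equiv0$. If $X(s)$ is the matrix of multiplication by $t$ modulo $p$ in the basis $1,\dots,t^{n-1}$, then $HX=(m_{i+j+1})$ is symmetric.

The matrix Fej\'er--Riesz theorem on the line \cite[Chapter 6]{rr} gives a square matrix polynomial $U$, invertible for $\operatorname{Im}s>0$, with $H=U^*U$ on $\R$. The rational function $A=UXU^{-1}$ is Hermitian on $\R$ away from its poles. It has no poles in the upper half-plane, and by reflection none in the lower half-plane. On $\R$ its eigenvalues are the roots of $p$, so $\|A(s)\|\lesssim1+|s|$ there. Thus $A(s)=A_1+sA_2$ with $A_1,A_2$ Hermitian, and $T=A_1+\iu A_2$ has $p_T=p$.

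The first column $v$ of $U$ is a polynomial with $|v|^2=m_0=1$ on $\R$, so it is constant. Since $v^*A^jv=m_j$, we get $v^*(t-A)^{-1}v=q/p$. Choose an orthonormal basis beginning with $v$ and apply Cramer's rule.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-plane}]
By Cauchy's interlacing theorem, $0\leq\Theta_{p_T,p_{T'}}\leq1$. So $S'=T'$ implies that $p_S,p_T$ are compatible, and $V_{\rm mat}\leq V$.

For the lower bounds, put $N=2$ in the case of the disc. By mollifying on contracted copies of $\Omega$, we may assume that $f$ is smooth. Let $\phi\in\mathcal T(\Omega)$ and $\psi=(1-\epsilon)\phi/N$. Take $P_n,Q_n,K$ from Lemma \ref{sampling} for $\psi$, and enlarge $K$ to a contracted copy of $\bar\Omega$.

We construct $P_n^*,Q_n^*$ with roots in $\omega\cdot K$, of degrees $O(n)$ differing by one, for which the error \eqref{error} is $O(1/n)$ relative to a function $\Phi^*$ with values in $[1/N,1-1/N]$ almost everywhere on $\omega\cdot K$. If $K$ is the disc of radius $R$, take the homogenized Chebyshev polynomials
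$$P_n^*=\prod_{j=1}^n\Big(t-R|\omega|\cos\frac{(2j-1)\pi}{2n}\Big),\qquad Q_n^*=\prod_{j=1}^{n-1}\Big(t-R|\omega|\cos\frac{j\pi}n\Big).$$
Their counting function alternates between $0$ and $1$ on intervals whose lengths are $O(1/n)$ and form a unimodal sequence. So we may take $\Phi^*=1/2$ on $(-R,R)$. If $K$ has vertices $v_1,\dots,v_N$, take the polynomials of the point sets, counted with multiplicity,
$$\{v_1\}\cup\Big\{v_1+\frac{j+1/N}n(v_i-v_1)\Big\}\quad\text{and}\quad\Big\{v_1+\frac jn(v_i-v_1)\Big\},\qquad1\leq i\leq N,~0\leq j<n.$$
For $h=\sigma_1(\omega\cdot x-b)$, the difference of the two sums of $h$ is $N^{-1}\sum_ih(v_i)+O(1/n)$, because $h$ has at most one kink on each segment. So we may take $\Phi^*=N^{-1}\#\{i:\omega\cdot v_i>b\}$.

Proposition \ref{heat} with $m=1$ now applies to $(P_n^*P_n,Q_n^*Q_n)$ and to $(P_n^*Q_n,Q_n^*P_n)$, with limits $\Phi^*\pm\Phi_\psi$. Lemma \ref{determinant} turns the resulting pairs into matrices $T_+$ and $T_-$. After reordering a basis, $S=T_+\oplus T_-'$ and $T=T_-\oplus T_+'$ satisfy $S'=T'$, and $\Theta_{p_S,p_T}\to2\Phi_\psi$ weak-$*$. Lemma \ref{convergence} gives
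$$V_{\rm mat}(f,\Omega)\geq\frac{2(1-\epsilon)}N\int f\phi.$$
Since $V=D$, this proves the first two assertions. The last one follows on the square from Theorem \ref{thm-cube}.

It remains to prove Proposition \ref{gradient} on the disc, after which the proof of Theorem \ref{thm-cube} applies unchanged. Write $(\partial_1+\iu\partial_2)f=\int\sigma_{k-1}(\omega\cdot x+b)\,d\mu$ with $\|\mu\|\lesssim B$. Then
$$G=f-\int\frac{\sigma_k(\omega\cdot x+b)}{k(\omega_1+\iu\omega_2)}\,d\mu$$
is holomorphic, with $\|G\|_\infty+\|G^{(k)}\|_{\PP_0}\lesssim B$. Subtracting a Taylor polynomial of norm $O(B)$, we may assume that $G=O(z^{k+1})$ at $0$. The indicator of a half-plane has variation at most $2$ on any circle. So for almost every $R<1$, the function $F(z)=G(Rz)$ satisfies $\|F^{(k)}\|_{BV(|z|=1)}\lesssim B$. Define $\gamma_\theta$ on $[-1,1]$ by $\gamma_\theta^{(j)}(-1)=0$ for $j<k$ and
$$\gamma_\theta^{(k)}(\cos s)=2^ke^{\iu k\theta}\big[F^{(k)}(e^{\iu(\theta+s)})+F^{(k)}(e^{\iu(\theta-s)})\big].$$
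For $F=z^l$ with $l>k$, this makes $\gamma_\theta(t)$ equal to $e^{\iu l\theta}$ times a fixed polynomial with leading term $2^lt^l$. Summing the power series, we find
$$F(z)=\frac1{2\pi}\int_0^{2\pi}\gamma_\theta\big(\operatorname{Re}(ze^{-\iu\theta})\big)\,d\theta.$$
By \eqref{sx-1d}, each ridge function in this integral has norm $O(B)$. Letting $R\to1$ gives $\|G\|_{\PP_k}\lesssim B$, and hence $\|f\|_{\PP_k}\lesssim B$.
\end{proof}

\section{Conclusion}

The bounded variation description of $\K(\PP_k)$ on an interval extends to higher dimensions once partitions are replaced by compatible hyperbolic polynomials. It is exact for $k=0$ on all convex domains, and it holds for every $k$ on cubes and on the disc. Two questions remain open here. For $k\geq1$ on other convex domains, including the ball in dimension $d\geq3$, we have proved only the interior estimate of Proposition \ref{interior}, and we do not know whether \eqref{main-k} holds up to the boundary. We also do not know whether tuples of Hermitian matrices recover $V$ up to a constant when $d\geq3$.

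\end{document}
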